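# A sharp limit on variance estimation in finely stratified experiments, with a sparsity threshold under a Gaussian factor model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fogarty (2017) reduces the upward bias of variance estimates in finely stratified experiments by regression on a prespecified matrix with fewer columns than blocks. We determine how far any method can go when the number of covariates $K$ is proportional to the number of blocks $B$, for blocks of equal size with one treated individual. Methods must be valid under randomization alone, subject to moment conditions. Their performance is measured in a Gaussian one-factor model whose loadings follow an arbitrary law of finite variance. We give a formula for the shortest attainable asymptotic length of a confidence interval for the sample average treatment effect. A single variance estimator, conservative in expectation in every finite population, attains it for all such laws. If at most a fraction $\varepsilon$ of the covariates is relevant, the length available with known loadings can always be matched if and only if $\lim B/K\ge M(\varepsilon)$, where $M(\varepsilon)\sim2\varepsilon\log(1/\varepsilon)$ is the minimax risk for a sparse normal mean. In compressed sensing this curve limits a class of algorithms. Here it limits all procedures, whatever their computational cost.

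## 1 Introduction

### 1.1 Effect modification when covariates outnumber blocks

When each block contains one treated individual, the variance of the difference-in-means must be estimated by comparing blocks. Such comparisons mistake differences in treatment effects for noise (Imai, 2008). Fogarty (2017) showed that regressing the block-level estimates on a matrix $Q$ removes the heterogeneity that $Q$ explains, while remaining conservative for all potential outcomes. The matrix must be fixed before the outcomes are seen, and it must have fewer columns than there are blocks.

Later work has enlarged the supply of quadratic estimators. Pashley and Miratrix (2021) treat blocks of varying size. Bai et al. (2026), extending Abadie and Imbens (2008), compare blocks along a graph built from the covariates, and obtain a minimax result within that class. Harshaw et al. (2021) and Klosin and Roth (2026) prove admissibility among quadratic forms. None of these results says what can be achieved when covariates outnumber blocks and the relevant ones must be found from the outcomes. Dicker (2014), Verzelen and Gassiat (2018) and Kong and Valiant (2018) estimate explained variance in high dimensions, but their guarantees rest on a sampling model, and so do not cover potential outcomes that depend arbitrarily on the covariate matrix.

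We answer the question in a model where each covariate is a weak proxy for the block's treatment effect. The model is used only to measure length, and validity never depends on it. Theorem 1 is a lower bound for all confidence intervals, whatever their center. Theorem 2 attains it, and Corollary 1 gives the threshold for sparse effect modification.

### 1.2 An insight from measurement error models

Cook and Stefanski (1994) correct for measurement error by tracking how a statistic responds to added noise and extrapolating backwards. Suppose this is done to a sum of squares. If subtracting noise of variance $v$ makes it negative, the data cannot have contained that much noise.

We apply this idea to the residuals of approximate message passing (Donoho et al., 2009). Once the randomization noise has been subtracted, the algorithm behaves as if it were run on noiseless data. Subtraction can continue until the recursion describing the algorithm loses its last fixed point. This explains why a threshold for noiseless recovery appears in a noisy problem.

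For the converse, we turn each stable fixed point of that recursion into an experiment with a larger randomization variance. The new experiment differs from the original along one hidden direction. Lemma 1 shows that a hidden direction in $\mathbb R^d$ with squared Stein discrepancy $p$ cannot be reliably detected from fewer than about $d/p$ observations. That condition turns out to be exactly the stability of the fixed point.

## 2 The sample average treatment effect

### 2.1 Notation for a finely stratified experiment

There are $B$ blocks of fixed size $n\ge2$. In each, one individual is chosen for treatment uniformly at random, independently across blocks. Individual $j$ in block $i$ has potential outcomes $(r_{1ij},r_{0ij})$. The block-level covariates form a $B\times K$ matrix $X$, and $\mathcal F$ collects $X$ and all potential outcomes.

Let $\bar\Delta$ be the average of $r_{1ij}-r_{0ij}$ over all individuals. Let $\hat\tau_i$ be the treated response minus the mean control response in block $i$, and let $\hat\Delta=B^{-1}\sum_i\hat\tau_i$. Put
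$$V=B\,\mathrm{var}(\hat\Delta\mid\mathcal F)=\frac1B\sum_i\mathrm{var}(\hat\tau_i\mid\mathcal F),\qquad m_4=\frac1B\sum_i\mathbb E(\hat\tau_i^4\mid\mathcal F).$$
The classical estimator $S_P^2=\sum_i(\hat\tau_i-\hat\Delta)^2/\{B(B-1)\}$ satisfies $\mathbb E(BS_P^2\mid\mathcal F)\ge V$.

**Condition 1** *(Moments).* As $B\to\infty$, $m_4$ is bounded and $V$ is bounded away from zero.

Fix $\alpha\in(0,1)$ and let $z_\alpha=\Phi^{-1}(1-\alpha/2)$. An interval $C_B$, possibly randomized, is *valid* if $\liminf\mathrm{pr}(\bar\Delta\in C_B\mid\mathcal F)\ge1-\alpha$ along every sequence of finite populations satisfying Condition 1.

### 2.2 A model for measuring length

**Condition 2** *(Weak proxies).* $K/B\to\gamma\in(0,\infty)$, and
$$x_{ik}=\theta_k\xi_i/\sqrt B+G_{ik},\qquad r_{0ij}\sim\mathcal N(\mu,\nu^2),\qquad r_{1ij}=r_{0ij}+\Delta+\rho\xi_i .$$
The $\xi_i$ and $G_{ik}$ are standard normal, and the loadings $\theta_k$ have a fixed law $\pi$ of finite variance. These variables and the $r_{0ij}$ are independent, and $\nu,\rho>0$.

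Write $\sigma^2=n\nu^2/(n-1)$ and $\psi=\gamma\,\mathbb E\theta^2$. In this model $V\to\sigma^2$ and $BS_P^2\to\sigma^2+\rho^2$ in probability. An analyst who knew $\theta$ could use Fogarty's estimator with an intercept and the single column $X\theta$. Its scaled limit would be
$$v_0=\sigma^2+\frac{\rho^2}{1+\psi}.$$

## 3 A conservative estimator that learns from the outcomes

### 3.1 Subtracting noise from a sum of squares

For a real trigonometric polynomial $\phi(h)=\sum_sc_se^{\mathrm ish}$, with finitely many real frequencies, define
$$\Gamma_\phi(h,\omega)=\sum_{s,s'}c_sc_{s'}(1-e^{\omega ss'})e^{\mathrm i(s+s')h}.$$
If $h$ is normal with variance $\omega$ and any mean, then $\mathbb E\,\Gamma_\phi(h,\omega)=\mathrm{var}\,\phi(h)$.

Let $A=X/\sqrt B$ and $y_i=\hat\tau_i-\hat\Delta$. Given a list $\boldsymbol\phi=(\phi_0,\dots,\phi_{L-1})$ of such polynomials, applied coordinatewise, set $z^0=y$, $h^0=A^Ty$ and
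$$z^{l+1}=y-A\phi_l(h^l)+\beta_lz^l,\qquad h^{l+1}=A^Tz^{l+1}+\phi_l(h^l),\qquad\beta_l=\frac1B\sum_k\phi_l'(h^l_k).\tag{1}$$
For a candidate variance $v$, set $\omega_0(v)=v$ and
$$\omega_{l+1}(v)=v+\frac1B\sum_k\Gamma_{\phi_l}\{h_k^l,\omega_l(v)\},\qquad T_{\boldsymbol\phi}(v)=\frac{\|z^L\|^2}B-\omega_L(v).\tag{2}$$
At $v=V$, the term $\omega_L(v)$ is designed to estimate the part of $\|z^L\|^2/B$ due to randomization.

### 3.2 The estimator

Enumerate the lists of nonconstant polynomials with rational frequencies and coefficients as $\boldsymbol\phi^{(1)},\boldsymbol\phi^{(2)},\dots$, starting with the empty list. For $N\ge2$ let
$$\hat V_N=\sup\Big\{v\ge0:\min_{j\le N}T_{\boldsymbol\phi^{(j)}}(v)\ge-1/N\Big\},$$
with $\sup\emptyset=0$. Call $X$ *$N$-regular* if, for all potential outcomes with $m_4\le N$,
$$\mathrm{pr}\Big\{\min_{j\le N}T_{\boldsymbol\phi^{(j)}}(V)<-1/N\;\Big|\;\mathcal F\Big\}\le1/N.$$
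This is a property of $X$ alone. Given a sequence $N=N_B\to\infty$, define
$$BS_*^2=\frac N{N-1}\hat V_N+\frac1{B\sqrt N}\sum_i\hat\tau_i^4$$
if $X$ is $N$-regular, and $S_*^2=S_P^2$ otherwise.

**Proposition 1.** *For every finite population, $\mathbb E(S_*^2\mid\mathcal F)\ge\mathrm{var}(\hat\Delta\mid\mathcal F)$. The interval $\hat\Delta\pm z_\alpha S_*$ is valid.*

*Proof.* Let $X$ be $N$-regular. If $m_4\le N$, then $\hat V_N\ge V$ with probability at least $1-1/N$, so the first term has expectation at least $V$. If $m_4>N$, the second term has expectation $m_4/\sqrt N\ge\sqrt{m_4}\ge V$. For other $X$, use the corresponding property of $S_P^2$.

Under Condition 1, eventually $m_4\le N$, and Chebyshev's inequality gives $BS_P^2\ge V-o_p(1)$. Hence $BS_*^2\ge V-o_p(1)$. Lyapunov's theorem applied to $\hat\Delta$ gives validity. ∎

## 4 The limit on improvement

### 4.1 Asymptotic length of valid intervals

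Let $\theta\sim\pi$, and let $W$ be an independent standard normal. Define
$$\mathrm{mmse}(q)=\mathbb E\,\mathrm{var}(\theta\mid\theta+W/\sqrt q),\qquad\Psi(q)=\psi-\gamma\,\mathrm{mmse}(q),$$
$$\psi_*=\inf_{q>1}\Big\{\Psi(q)+\frac1{q-1}\Big\},\qquad v_*=\sigma^2+\frac{\rho^2}{1+\psi_*}.\tag{3}$$

**Theorem 1.** *Let $C_B$ be a valid interval, which may depend on $(\pi,\nu,\rho)$. Suppose that under Condition 2, for every $(\mu,\Delta)$, its length is at most $2z_\alpha\sqrt{v/B}$ with probability tending to one. Then $v\ge v_*$.*

**Theorem 2.** *There is a sequence $N_B\to\infty$, depending only on the sequence of dimensions $(B,K)$, with the following property. Under Condition 2, for all $(\pi,\nu,\rho,\mu,\Delta)$ and every $\eta>0$, $\mathrm{pr}(BS_*^2\le v_*+\eta)\to1$.*

Both proofs are in the appendix. Theorem 1 covers every variance estimator that yields a valid Wald interval. The share of heterogeneity that must remain, $1/(1+\psi_*)$, does not depend on the noise level $\sigma^2$.

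### 4.2 Sparse effect modification

Call $\pi$ *$\varepsilon$-sparse* if it has finite variance and $\pi(\{0\})\ge1-\varepsilon$. Let $M(\varepsilon)$ be the supremum of $\mathrm{mmse}(1)$ over such laws. This is the minimax risk for a sparse normal mean, and $M(\varepsilon)\sim2\varepsilon\log(1/\varepsilon)$ as $\varepsilon\to0$ (Donoho et al., 1992).

**Corollary 1.** *If $\gamma M(\varepsilon)\le1$, then $v_*=v_0$ for every $\varepsilon$-sparse $\pi$. If $\gamma M(\varepsilon)>1$, then $v_*>v_0$ for some $\varepsilon$-sparse $\pi$.*

*Proof.* Letting $q\to\infty$ in (3) gives $\psi_*\le\psi$. Equality holds exactly when $\gamma(q-1)\,\mathrm{mmse}(q)\le1$ for all $q>1$. Now $q\,\mathrm{mmse}(q)$ is the value of $\mathrm{mmse}(1)$ for $\sqrt q\,\theta$, so it is at most $M(\varepsilon)$. This gives the first claim. For the second, take an $\varepsilon$-sparse $\theta_0$ with $\gamma\,\mathrm{mmse}(1)>1$, and let $\theta=\theta_0/\sqrt q$ with $q$ large. ∎

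With $s=\varepsilon K$ relevant covariates and small $\varepsilon$, the threshold is about $2s\log(K/s)$ blocks. The curve $B/K=M(\varepsilon)$ is the phase transition of message passing with minimax shrinkage in noiseless compressed sensing (Donoho et al., 2013). In that problem exhaustive search needs only $s+1$ Gaussian measurements. Theorem 1 shows that no such gain is available here.

## 5 An illustration: dense or sparse?

Let $K=16B$ and $\mathbb E\theta^2=1/16$, so that $\psi=1$. The classical estimator retains all of $\rho^2$, and knowledge of $\theta$ would remove half of it. Regression on all the covariates is impossible.

If $\theta\sim\mathcal N(0,\kappa)$, then $\mathrm{mmse}(q)=\kappa/(1+\kappa q)$, and (3) gives
$$\psi_*=\gamma\kappa-\frac{\kappa}{1+\kappa}(\sqrt\gamma-1)_+^2.$$
Here $\psi_*=8/17$, so the best valid interval retains 68 percent of $\rho^2$.

Suppose instead that one percent of the loadings are nonzero. The risk of soft thresholding at 2 gives
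$$M(0.01)\le0.01\times5+0.99\times2\{5\Phi(-2)-2\Phi'(2)\}<1/16.$$
The best valid interval then retains 50 percent, however the nonzero loadings are distributed.

## 6 Discussion

Under Condition 2 treatment effects are constant within blocks, so Neyman's estimator in a coarsely stratified design would be unbiased. Fine stratification instead carries an unavoidable excess of $\rho^2/(1+\psi_*)$. The part $\rho^2/(1+\psi)$ is heterogeneity that the covariates do not explain. The rest is explained by the covariates, but no valid interval can take credit for it.

The estimator $S_*^2$ establishes attainability and is not proposed for routine use. We give no rate for $N_B$ and no efficient check of $N$-regularity. Formula (3) is proved only for the model in Condition 2. Other covariate structures and unequal block sizes remain open.

## Appendix A. Lemmas

### A hidden direction

Hidden-direction models are a familiar source of lower bounds (Diakonikolas et al., 2017). The proof below starts from an inequality of Ledoux et al. (2015). It then uses interpolation with a little side information, in the manner of Coja-Oghlan et al. (2018) and Barbier et al. (2019). Passing from small overlap to contiguity follows the outline of El Alaoui et al. (2020).

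**Lemma 1.** *Let $(H,F,D)$ be real random variables with $p=\mathbb ED^2<\infty$ and*
$$\mathbb E\{F\chi(F)\mid H\}=\mathbb E\{(1-D)\chi'(F)\mid H\}\tag{4}$$
*for all smooth $\chi$ with bounded derivative. Suppose that the density of $F$ given $H$, and $\mathbb E(e^{F^2/4}\mid H)$, are bounded by a constant.*

*Let $f$ be uniform on the unit sphere of $\mathbb R^d$. For independent copies $(H_k,F_k)$ and standard normal vectors $G_k$, observe*
$$(H_k,x_k),\qquad x_k=F_kf+(I-ff^T)G_k,\qquad k\le K.$$
*If $\limsup Kp/d<1$, the law of the observations is contiguous to the reference law, under which the $x_k$ are standard normal and independent of the $H_k$.*

*Proof.* If $p=0$, the two laws coincide by (4), so assume $p>0$. Let $\ell(H,\cdot)$ be the density of $F$ given $H$ relative to $\mathcal N(0,1)$. Divergence means Kullback–Leibler divergence.

*Step 1: a scalar inequality.* Let $F_s=\sqrt sF+\sqrt{1-s}\,W$, with $W$ an independent standard normal. Let $\mathcal D(s)$ be the expected divergence of its law given $H$ from $\mathcal N(0,1)$. Since $\log\ell(H,F)\le\text{const}+F^2/2$, we have $\mathcal D(s)\le\mathcal D(1)<\infty$.

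For test functions $\chi$, which may depend on $H$, (4) and Gaussian integration by parts give
$$\mathbb E\{F_s\chi(F_s)-\chi'(F_s)\}=-s\,\mathbb E\{D\chi'(F_s)\}=-\frac s{\sqrt{1-s}}\,\mathbb E\{DW\chi(F_s)\}.$$
By Cauchy–Schwarz, the expected relative Fisher information of $F_s$ is at most $ps^2/(1-s)$. By de Bruijn's identity it equals $2s\mathcal D'(s)$. Hence
$$\mathcal D(s)\le p\Lambda(s),\qquad\Lambda(s)=\tfrac12\{-s-\log(1-s)\}.$$
The function $\Lambda(s)$ is the divergence of $\mathcal N(0,1-s)$ from $\mathcal N(0,1)$. Put $\bar\Lambda=\min\{\Lambda,1+\mathcal D(1)/p\}$, so that $\mathcal D\le p\bar\Lambda$.

*Step 2: one more observation.* Call $(I-ff^T)G$ a *blank* observation, with reference law $\mathcal N(0,I)$. Let $f$ have any law $\lambda$ on the sphere, with mean $\bar f$ and covariance $\Sigma$, and put $s=\|\bar f\|^2$. Let $I_1(\lambda)$ and $I_0(\lambda)$ be the divergences from the reference of one ordinary and one blank observation. We claim that, uniformly in $d$ and $\lambda$ as $\|\Sigma\|_F\to0$,
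$$I_1(\lambda)\le p\bar\Lambda(s)+o(1),\qquad I_0(\lambda)\ge\bar\Lambda(s)-o(1).\tag{5}$$

It suffices to consider sequences with $s\to s_0$. Write $\bar f=\sqrt s\,w$ with $\|w\|=1$. For independent $f,f'\sim\lambda$, we have $f^Tw\to\sqrt{s_0}$ and $f^Tf'\to s_0$ in probability. The projection of a blank observation on $w$ therefore tends in law to $\mathcal N(0,1-s_0)$. Lower semicontinuity of divergence gives the second inequality.

An ordinary observation has likelihood ratio $R=\int\ell(H,f^Tx)\,\lambda(df)$. Put
$$R_0=\mathbb E_W\,\ell(H,\sqrt{s_0}\,w^Tx+\sqrt{1-s_0}\,W).$$
If $\ell$ is replaced by a bounded continuous function, expanding the square shows that $\mathbb E(R-R_0)^2\to0$ under the reference law. Approximation in $L^1$ then gives $\mathbb E|R-R_0|\to0$ for $\ell$ itself. The variables $R\log R$ are uniformly integrable, because they lie between $-1$ and $\int(\ell\log_+\ell)(H,f^Tx)\,\lambda(df)$. Thus $I_1\to\mathbb ER_0\log R_0=\mathcal D(s_0)$, which proves (5).

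*Step 3: exchanging ordinary observations for blank ones.* Return to uniform $f$. Reveal $Y=(t,\sqrt tf+G_0)$, with $t$ uniform on $[0,\sqrt d]$ and $G_0$ standard normal. Let $\lambda_{k,j}$ be the posterior of $f$ given $Y$, $k$ ordinary observations and $j$ blank ones.

In a Gaussian channel, the posterior mean and covariance satisfy $\frac{d}{dt}\mathbb E\|\bar f\|^2=\mathbb E\|\Sigma\|_F^2$ (see Eldan, 2020, for this use of the identity). Since $\|\bar f\|\le1$, averaging over $t$ gives $\mathbb E\|\Sigma\|_F^2\le d^{-1/2}$ for every $\lambda_{k,j}$.

Let $\mathcal K(k,j)$ be the expected divergence from the reference of these $k+j$ observations given $Y$. Let $\mathcal L(k,j)=\mathbb E\bar\Lambda(s)$, computed for $\lambda_{k,j}$. The chain rule, (5) and the bound $I_1\le\mathcal D(1)$ give, uniformly for $j+j'\le d-1$,
$$\begin{aligned}\mathcal K(k+1,j)-\mathcal K(k,j)&\le p\mathcal L(k,j)+o(1),\\ \mathcal K(k,j+j')-\mathcal K(k,j)&\ge j'\{\mathcal L(k,j)-o(1)\}.\end{aligned}\tag{6}$$
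The second line uses that $\mathbb EI_0(\lambda_{k,j})$ is nondecreasing in $j$, by convexity.

Without $Y$, the divergence of $j\le d-1$ blank observations is, by rotation invariance, that between Wishart laws with $d-1$ and $d$ degrees of freedom. Bartlett's decomposition writes it as $\sum_{i\le j}\mathrm{KL}(\chi^2_{d-i}\,\|\,\chi^2_{d-i+1})=O(\log d)$. Conditioning on $Y$ adds at most the mutual information of $f$ and $Y$. Hence $\mathcal K(0,j)=O(\sqrt d)$.

Choose $\eta>0$ with $\eta+\limsup Kp/d<1$, and let $j_0=\lfloor\eta d\rfloor$. Let $n_k$ be $j_0$ plus a sum of $K-k$ independent Poisson($p$) variables, and put
$$b_k=\mathbb E\,\mathcal K\{k,\min(n_k,d-1)\}.$$
Uniformly in $k$, $d-n_k\to\infty$ in probability. Couple $n_k$ as $n_{k+1}$ plus one Poisson variable, and apply both lines of (6) at $(k,n_{k+1})$. This gives $b_{k+1}\le b_k+o(1)$ uniformly in $k$. Therefore $\mathcal K(K,j_0)=b_K=o(d)$, and the second line of (6) forces $\mathcal L(K,0)\to0$.

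It follows that $\mathbb E\|\Sigma+\bar f\bar f^T\|_F^2\to0$ for $\lambda_{K,0}$. By Jensen's inequality the same holds without $Y$. So if $f'$ is drawn from the posterior given the $K$ observations, then
$$\mathbb E(f^Tf')^2\to0.\tag{7}$$

*Step 4: contiguity.* The likelihood ratio is $Z=\int\prod_k\ell(H_k,f'^Tx_k)\,df'$. Let $Z_\delta$ be the part of this integral over $|f^Tf'|\le\delta$, where $f$ is the true direction. By (7), $Z_\delta/Z\to1$ in probability under the hidden-direction law.

Under that law, $\mathbb EZ_\delta=\mathbb E\{g(r)^K;|r|\le\delta\}$. Here $r$ is the inner product of two independent uniform unit vectors, and Mehler's formula gives
$$g(r)=\sum_{j\ge0}r^j\,\mathbb E\big[\mathbb E\{\mathsf h_j(F)\mid H\}^2\big],$$
where the $\mathsf h_j$ are the orthonormal Hermite polynomials. Cramér's bound $|\mathsf h_j(x)|\le\text{const}\cdot e^{x^2/4}$ justifies the expansion and bounds its coefficients.

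By (4), $\mathbb E(F\mid H)=0$ and $\mathbb E(F^2-1\mid H)=-\mathbb E(D\mid H)$. Hence $g(r)\le1+pr^2/2+O(|r|^3)$. Also $\mathbb Ee^{adr^2/2}\le(1-a)^{-1/2}$ for $0\le a<1$. For small $\delta$ it follows that $\mathbb EZ_\delta=O(1)$. Thus $Z=O_p(1)$ under the hidden-direction law, which implies contiguity. ∎

### Propagation of randomization noise

Write $\mathrm{tr}_B=B^{-1}\mathrm{tr}$. For diagonal $K\times K$ matrices $D_l$ and scalars $\beta_l$, define $P_0=I$, $J_0=A^T$ and
$$P_{l+1}=I-AD_lJ_l+\beta_lP_l,\qquad J_{l+1}=A^TP_{l+1}+D_lJ_l.$$
When $D_l=\mathrm{diag}\,\phi_l'(h^l)$ and the $\beta_l$ are held fixed, these are the Jacobians of $z^l$ and $h^l$ in $y$. Define $\tilde P_l,\tilde J_l$ in the same way from $\tilde D_l$. For a diagonal $B\times B$ matrix $U$, let
$$\kappa_0=\mathrm{tr}_BU,\qquad\kappa_{l+1}=\mathrm{tr}_BU+\kappa_l\,\mathrm{tr}_B(D_l\tilde D_l).$$

**Lemma 2.** *Fix $l$ and $M_0$, and let $K/B\to\gamma$. Let $A=(G+R)/\sqrt B$, where $G$ has independent standard normal entries, $R$ has rank at most one and $\|R\|\le M_0\sqrt B$. Uniformly over $R$, and over diagonal $C,U,D_j,\tilde D_j$ and scalars $\beta_j$ bounded by $M_0$,*
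$$|\mathrm{tr}_B(P_lU\tilde P_l^T)-\kappa_l|+|\mathrm{tr}_B(CJ_lU\tilde J_l^T)-\kappa_l\mathrm{tr}_BC|\le o_p(1)+O\Big(\sum_{j<l}\big\{|\beta_j-\mathrm{tr}_BD_j|+|\beta_j-\mathrm{tr}_B\tilde D_j|\big\}\Big),$$
*and $B^{-1}\sum_i\max_k|(J_l)_{ki}|=o_p(1)$.*

*Proof.* The last quantity is the maximum of $\mathrm{tr}_B(\Pi J_l)$ over the $(2K)^B$ matrices $\Pi$ whose rows each have a single nonzero entry, equal to $\pm1$.

The convex set $\{\|G\|\le(2+\sqrt\gamma)\sqrt B\}$ has exponentially small complement. On it, removing $R$ changes each trace by $O(B^{-1/2})$, and each trace is $O(1/B)$-Lipschitz in $G$ for the Frobenius norm. Gaussian concentration, applied to Lipschitz extensions, bounds the probability of a fixed deviation by $e^{-cB^2}$. A net for the diagonal matrices and scalars, together with all $\Pi$, has $e^{O(B\log B)}$ elements.

It therefore suffices to compute expectations with $R=0$ and everything but $G$ fixed. Since $J_l$ is odd in $G$, $\mathbb E\,\mathrm{tr}_B(\Pi J_l)=0$. For the other traces we may, at the stated cost, use $\beta_j=\mathrm{tr}_BD_j$ in $P,J$ and $\beta_j=\mathrm{tr}_B\tilde D_j$ in $\tilde P,\tilde J$.

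By Wick's formula, the expected normalized trace of a word is, up to $O(1/B)$, a sum over noncrossing pairings of the letters $A$ with the letters $A^T$. Each face contributes $\mathrm{tr}_B$ of the product of the diagonal matrices it contains. Let $P_0^\circ=I$ and $P_{l+1}^\circ=I-AD_lA^TP_l^\circ$. We claim that $P_l$ and $J_l$ may be replaced by $P_l^\circ$ and $A^TP_l^\circ$, provided that pairings within the replaced factor are forbidden.

Argue by induction. A letter placed immediately to the left of such a factor can pair inside it only with its first letter, since otherwise the intervening letters would pair among themselves. In $AD_lJ_l$ this pairing contributes $(\mathrm{tr}_BD_l)P_l$. In $A^TP_{l+1}$ it contributes $-D_lJ_l$. The recursions cancel exactly these terms, which proves the claim.

Only the nested pairings between words of equal length in the two factors remain. Their sums are $\kappa_l$ and $\kappa_l\mathrm{tr}_BC$. ∎

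**Lemma 3.** *Fix $N$ and let $K/B\to\gamma$. With probability tending to one over $G$, every matrix $G+R$ with $R$ of rank at most one and $\|R\|\le N\sqrt B$ is $N$-regular.*

*Proof.* By Lemma 2 and a diagonal argument, there are events of probability tending to one on which $\|A\|$ is bounded and the $o_p(1)$ terms of Lemma 2 tend to zero for every $l$ and $M_0$. Take any sequence of matrices from these events, any potential outcomes with $m_4\le N$, and any list $\boldsymbol\phi$. It suffices to show that $T_{\boldsymbol\phi}(V)\ge-o_p(1)$ under randomization.

*Reductions.* The statistic $T_{\boldsymbol\phi}(v)$ is uniformly continuous in $(y/\sqrt B,v)$ on bounded sets, uniformly in $B$. We may therefore replace $\hat\Delta$ by $\bar\Delta$, making the $y_i$ independent. By the bound on $m_4$, we may also truncate them and assume that they are uniformly bounded.

A bounded function of independent coordinates that is uniformly continuous in normalized Hamming distance equals its mean up to $o_p(1)$, by concentration of product measures. This applies to the averages in (1) and (2), and to the $\kappa_l$ below. In particular, we may successively replace each $\beta_l$ by its expectation, which changes the iterates by $o_p(\sqrt B)$.

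*Linearization.* Let $\delta_i(y)=\max_{l\le L,\,k}|J_l(y)_{ki}|$. By Lemma 2, $\sup_yB^{-1}\sum_i\delta_i(y)\to0$.

Let $w$ be $z^l$, $h^l$ or $\chi(h^l)$, where $\chi$ has bounded first and second derivatives. Changing $y_i$ by a bounded amount $a$ changes $w$ by $a\,\partial w/\partial y_i$ plus a vector of norm $O\{\delta_i(y)\}$. Indeed, if this holds for $h^l$, its increment has Euclidean norm $O(1)$ and largest entry $O(\delta_i)$. The Taylor remainder of $\chi(h^l)$ then has norm $O(\delta_i)$. All other operations in (1) are linear, so induction applies.

*Covariances.* We use the resampling identity underlying Chatterjee (2008). Let $y'$ be an independent copy of $y$. Form $y^t$ by replacing each $y_i$ with $y'_i$ independently with probability $t$. Let $\nabla_i$ denote the value of a function with coordinate $i$ set to $y_i$, minus its value with that coordinate set to $y_i'$. Differentiating $\mathbb E\,g(y)\tilde g(y^t)$ in $t$ and exchanging $y_i$ with $y_i'$ gives
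$$\mathrm{cov}(g,\tilde g)=\frac12\int_0^1\sum_i\mathbb E\{\nabla_ig(y)\,\nabla_i\tilde g(y^t)\}\,dt.$$
Put $U=\mathrm{diag}\{(y_i-y_i')^2/2\}$, so that $\mathbb E\,\mathrm{tr}_BU=V$. For $w,\tilde w$ as above, with Jacobians $\partial w,\partial\tilde w$, and for bounded constants $c_k$, linearization yields
$$\frac1B\sum_kc_k\,\mathrm{cov}(w_k,\tilde w_k)=\int_0^1\mathbb E\,\mathrm{tr}_B\{\mathrm{diag}(c)\,\partial w(y)\,U\,\partial\tilde w(y^t)^T\}\,dt+o(1).$$

Apply Lemma 2 with $D_l$ evaluated at $y$ and $\tilde D_l$ at $y^t$. Writing $\omega_l^*=\int_0^1\mathbb E\kappa_l\,dt$, we obtain
$$\frac1B\sum_i\mathrm{var}(z_i^l)=\omega_l^*+o(1),\qquad\frac1B\sum_k\mathrm{var}\,\phi_l(h_k^l)=\omega_{l+1}^*-V+o(1).\tag{8}$$
Choosing the $c_k$ to be signs and using concentration of $\kappa_l$, we also obtain
$$\frac1B\sum_k\big|\mathrm{cov}\{\chi(h_k^l),h_k^l\}-\omega_l^*\,\mathbb E\chi'(h_k^l)\big|\to0.\tag{9}$$

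*Conclusion.* Let $\zeta_k(s)$ be the characteristic function of $h_k^l-\mathbb Eh_k^l$. Taking sines and cosines in (9) gives $B^{-1}\sum_k|\zeta_k'(s)+\omega_l^*s\zeta_k(s)|\to0$, boundedly on compact sets. Integrating gives
$$\frac1B\sum_k|\zeta_k(s)-e^{-\omega_l^*s^2/2}|\to0.$$
Hence $B^{-1}\sum_k\mathbb E\,\Gamma_{\phi_l}(h_k^l,\omega_l^*)=B^{-1}\sum_k\mathrm{var}\,\phi_l(h_k^l)+o(1)$. By (8) and induction, $\omega_l(V)=\omega_l^*+o_p(1)$. Finally, (8) gives $T_{\boldsymbol\phi}(V)=\|\mathbb Ez^L\|^2/B+o_p(1)$. ∎

## Appendix B. Proof of Theorem 1

Suppose $v<v_*$. We construct a second experiment whose observed data are contiguous to those of Condition 2 and in which $C_B$ undercovers. In both experiments, give $(\mu,\Delta)$ a standard bivariate normal law.

**Choice of parameters.** Let $J(q)=\Psi(q)+1/(q-1)$. Since $J(q)\to\infty$ as $q\downarrow1$, the mean value theorem gives points with $J'(q)<0$ and $J(q)$ arbitrarily close to $\psi_*$. Write $h=\theta+W_0/\sqrt q$. The identity $\mathrm{mmse}'(q)=-\mathbb E\{\mathrm{var}(\theta\mid h)^2\}$ (Guo et al., 2011) shows that $J'(q)<0$ is equivalent to $\gamma(q-1)^2\,\mathbb E\{\mathrm{var}(\theta\mid h)^2\}<1$. We can therefore choose $q$, and $t>0$ slightly below $q-1$, such that
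$$\gamma t^2\,\mathbb E\{\mathrm{var}(\theta\mid h)^2\}<1,\qquad\sigma^2+\rho^2c>v,\quad\text{where }c=\frac1{1+1/t+\Psi(q)}.\tag{10}$$

Let $a,b>0$ satisfy $a^2=1/(1+t)$ and $b^2=1-a^2$, so that $a^2>1/q$. With $W_0,W_1,W$ independent standard normals, independent of $\theta$, define
$$h^+=h+\sqrt{a^2-1/q}\;W_1,\qquad m=\mathbb E(\theta\mid h),\qquad g=(h^+-m)/a,$$
$$H=h^++bW,\qquad F=bg-aW.$$
Then $H$ is distributed as $\theta$ plus a standard normal, and $\gamma\,\mathbb Em^2=\Psi(q)$.

**The hypotheses of Lemma 1.** The variable $W_*=(b/a)(h^+-\theta)-aW$ is standard normal and independent of $(\theta,H)$. Moreover,
$$F=W_*+(b/a)(\theta-m)=\mathbb E(W_*\mid h,W_1,W).$$
As $H$ is a function of $(h,W_1,W)$, we have $\mathbb E\{F\chi(F)\mid H\}=\mathbb E\{W_*\chi(F)\mid H\}$.

Now integrate by parts in $W_*$, holding $\theta$ and the orthogonal Gaussian components fixed. Since $\partial h/\partial W_*=b/(aq)$ and $dm/dh=q\,\mathrm{var}(\theta\mid h)$, equation (4) holds with $D=t\,\mathrm{var}(\theta\mid h)$. By (10), $\gamma\,\mathbb ED^2<1$.

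Jensen's inequality gives $\mathbb E(e^{F^2/4}\mid H)\le\sqrt2$. Given $h$, the pair $(H,F)$ is normal with a fixed nonsingular covariance, so the density of $F$ given $H$ is bounded.

**The second experiment.** Draw independent copies $(m_k,g_k)$ for $k\le K$, and write $\mathbf m=(m_k)$. Let $u$ be a uniform unit vector in $\mathbb R^B$, let $P=I-uu^T$, and let $\zeta\sim\mathcal N(0,b^2P)$. Take the $k$th column of $X$ to be
$$x_k=(am_k+g_k)u+m_k\zeta/\sqrt B+PG_k .$$
Put $c_B=(b^{-2}+\|\mathbf m\|^2/B)^{-1}$, which tends to $c$. Let $\xi=\zeta+\zeta_0u$, where $\zeta_0\sim\mathcal N(a\sqrt B,c_B)$ given the preceding variables. Gaussian conditioning gives, exactly,
$$\xi\mid X,u,\mathbf m\ \sim\ \mathcal N(\bar\xi,c_BI),\qquad\bar\xi=a\sqrt B\,u+c_BPX\mathbf m/\sqrt B.\tag{11}$$

For each block draw an independent normal vector $(\eta_{i1},\dots,\eta_{in})$ with standard normal margins and sum zero. Keep the law of the $r_{0ij}$, and set
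$$r_{1ij}=r_{0ij}+\Delta+\rho\bar\xi_i+\rho\sqrt{c_B}\,\eta_{ij}.$$
Only one $\eta_{ij}$ per block enters the data. By (11), the data therefore have the same law as if the effect in block $i$ were $\Delta+\rho\xi_i$. Call this law $\mathbb Q$, and call the law under Condition 2 $\mathbb P$.

**Contiguity.** Let $e'=\zeta/\|\zeta\|$ and $e=au+be'$. Define $\mathbb Q^\circ$ by replacing $\xi$ with $\sqrt Be$ and $x_k$ with $m_ke+g_ku+PG_k$. Given the latent variables, this only shifts the means of Gaussian vectors within their supports. Hence
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb Q^\circ)\le\frac{\rho^2}{2\nu^2}\,\mathbb E\|\xi-\sqrt Be\|^2+\frac12\,\mathbb E\Big\{\|\mathbf m\|^2\big(\|\zeta\|/\sqrt B-b\big)^2\Big\}=O(1).$$
Similarly, let $\mathbb P^\circ$ be the law under Condition 2 with $\xi$ replaced by $\sqrt Be$, where now $e=\xi/\|\xi\|$. The same bound gives $\mathrm{KL}(\mathbb P^\circ\,\|\,\mathbb P)=O(1)$. Bounded divergence implies contiguity, so it remains to compare $\mathbb Q^\circ$ with $\mathbb P^\circ$.

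Under $\mathbb Q^\circ$, the vectors $e$ and $f=bu-ae'$ form a uniform orthonormal pair. Writing $W_k=e'^TG_k$, we have
$$e^Tx_k=m_k+ag_k+bW_k=H_k,\qquad f^Tx_k=bg_k-aW_k=F_k,$$
and the remaining coordinates of $x_k$ are independent standard normals. Under $\mathbb P^\circ$, the $e^Tx_k$ are independent copies of $H$, and all coordinates in $e^\perp$ are independent standard normals.

Lemma 1, applied in $e^\perp$ with $d=B-1$, gives contiguity for $(e,X)$. Given $(e,X)$, the assignments and responses have the same law under $\mathbb Q^\circ$ and $\mathbb P^\circ$. Thus $\mathbb Q$ is contiguous to $\mathbb P$.

**Coverage.** By dominated convergence over $(\mu,\Delta)$ and contiguity, the length of $C_B$ is at most $2z_\alpha\sqrt{v/B}$ with $\mathbb Q$-probability tending to one.

In the second experiment $\bar\Delta=\Delta+\rho B^{-1}\sum_i\bar\xi_i$. Given $(X,u,\mathbf m,\mu,\Delta)$, the treated responses minus $\rho\bar\xi_i$ are independent $\mathcal N(\mu+\Delta,\nu^2+\rho^2c_B)$ variables. The control responses are independent $\mathcal N(\mu,\nu^2)$ variables. Given the data and $(u,\mathbf m)$, $\bar\Delta$ is therefore normal with variance $\{\sigma^2+\rho^2c+o_p(1)\}/B$. Consequently
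$$\limsup\mathrm{pr}(\bar\Delta\in C_B)\le2\Phi\Big(z_\alpha\sqrt{v/(\sigma^2+\rho^2c)}\Big)-1<1-\alpha .$$

In this experiment $V\to\sigma^2+\rho^2c$ in probability, and $\mathbb Em_4=O(1)$ because $\mathbb E\xi_i^4=O(1)$. Validity along all sequences implies validity uniformly over $\{m_4\le M_0,\ V\ge1/M_0\}$ for each $M_0$. Letting $M_0\to\infty$ gives $\liminf\mathrm{pr}(\bar\Delta\in C_B)\ge1-\alpha$, a contradiction. ∎

## Appendix C. Proof of Theorem 2

By a diagonal argument, choose $N_B\to\infty$ so slowly that Lemma 3 holds with $N=N_B$. Under Condition 2, $X-G$ has rank at most one and norm $O_p(\sqrt B)$. So $X$ is $N_B$-regular with probability tending to one. The fourth-moment term in $BS_*^2$ is $o_p(1)$, and it remains to bound $\hat V_{N_B}$.

**State evolution.** We use the following result of Bayati and Montanari (2011), in the form allowing vector labels (Javanmard and Montanari, 2013). Let $\bar G=G/\sqrt B$. Attach i.i.d. labels of finite variance to the rows and to the columns, independently of $G$. Let $z^0$ be a Lipschitz function of the row labels, and consider
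$$\hat h^l=\bar G^Tz^l-\epsilon_l\,\varphi^{l-1},\qquad w^l=\bar G\varphi^l-\beta_lz^l,\qquad\varphi^{-1}=0.$$
Here $\varphi^l$ is a coordinatewise Lipschitz function of $\hat h^l$ and the column labels, and $z^{l+1}$ is one of $w^l$ and the row labels. The coefficients $\beta_l$ and $\epsilon_{l+1}$ are $B^{-1}$ times the sums of their respective derivatives. Then the joint empirical laws with the labels converge, together with second moments. In the limit, $\hat h^l$ and $w^l$ are centered normal and independent of the labels, with variances $\lim\|z^l\|^2/B$ and $\lim\|\varphi^l\|^2/B$.

Up to negligible centering, $y=\rho\xi+\sigma Z$ with $Z$ an independent standard normal vector, and $A=\bar G+\xi\theta^T/B$. In (1), successively replace $\xi^Tz^l/B$ and $\theta^T\phi_l(h^l)/B$ by their limits. This changes the iterates by $o_p(\sqrt B)$ and gives the displayed recursion with $\epsilon_l=-1$.

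Hence the empirical law of $(\theta_k,h^l_k)$ tends to that of $(\theta,h)$, where $h=a_l\theta+\sqrt{t_l}\,W$, and $\|z^l\|^2/B\to t_l$. The constants satisfy $a_0=\rho$, $t_0=\rho^2+\sigma^2$ and
$$a_{l+1}=\rho-\gamma\,\mathbb E\{\theta\phi_l(h)\},\qquad t_{l+1}=a_{l+1}^2+\sigma^2+\gamma\,\mathbb E\{\phi_l(h)^2\}.$$
It follows that $T_{\boldsymbol\phi}(v)$ converges in probability, locally uniformly in $v$. Its limit is continuous in $v$ and in the frequencies and coefficients of $\boldsymbol\phi$.

**Excluding one value.** Fix $v>v_*$ and put $c=(v-\sigma^2)/\rho^2$. Then $1/c-1=\psi_*-2\eta_0$ for some $\eta_0>0$. We construct a list for which $T_{\boldsymbol\phi}(v)$ has a negative limit.

Let $\omega_l$ be the limit of $\omega_l(v)$, and put $d_l=t_l-\omega_l$, so that $d_0=\rho^2(1-c)$. We stop as soon as $d_l<0$. While $d_l\ge0$ and $\omega_l\ge0$, write $h=\bar h+\sqrt{\omega_l}\,W'$, where $\bar h=a_l\theta+\sqrt{d_l}\,W''$ and $W',W''$ are independent standard normals. Let $\bar\phi(\bar h)=\mathbb E\{\phi_l(h)\mid\bar h\}$. Then
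$$\omega_{l+1}=v+\gamma\,\mathbb E\,\mathrm{var}\{\phi_l(h)\mid\bar h\}\ge0,$$
$$a_{l+1}=\rho-\gamma\,\mathbb E(\theta\bar\phi),\qquad d_{l+1}=a_{l+1}^2+\gamma\,\mathbb E\bar\phi^2-\rho^2c .$$

The map $\phi_l\mapsto\bar\phi$ is a bijection of the trigonometric polynomials, which are dense in $L^2$ of the law of $\bar h$. So for any $\kappa$, we can make $\bar\phi$ arbitrarily close to $\kappa\rho\,\mathbb E(\theta\mid\bar h)$. Let $q_l=a_l^2/d_l$ and $\Psi_l=\Psi(q_l)$, with $\Psi(\infty)=\psi$. Note that $q_0\in(1,\infty]$ if $d_0\ge0$. Up to arbitrarily small errors,
$$a_{l+1}=\rho(1-\kappa\Psi_l),\qquad d_{l+1}=\rho^2\{(1-\kappa\Psi_l)^2+\kappa^2\Psi_l-c\}.$$

If $c(1+\Psi_l)>1$, take $\kappa=1/(1+\Psi_l)$. Then $d_{l+1}$ is close to $\rho^2\{1/(1+\Psi_l)-c\}<0$, and we stop.

Otherwise take $\kappa=c$. Then $a_{l+1}^2-d_{l+1}$ is close to $\rho^2c(1-c\Psi_l)>0$, and $d_{l+1}$ is close to $\rho^2(1-c\Psi_l)(1-c-c\Psi_l)$. With a sufficiently accurate approximation, either $d_{l+1}<0$, or $q_{l+1}\in(1,\infty]$ and
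$$\frac1{q_{l+1}-1}=\frac{d_{l+1}}{a_{l+1}^2-d_{l+1}}\le\frac1c-1-\Psi_l+\eta_0=\psi_*-\Psi(q_l)-\eta_0\le\frac1{q_l-1}-\eta_0 .$$
The last inequality is the definition of $\psi_*$. A nonnegative quantity cannot fall by $\eta_0$ indefinitely, so the construction stops. By continuity, the resulting list may be taken from the enumeration in §3.2.

**Excluding all values.** For large $B$, the empty list excludes every $v>\sigma^2+\rho^2+1$ with probability tending to one. By compactness, finitely many lists have a minimum limit that is negative and bounded away from zero on $[v_*+\eta/2,\ \sigma^2+\rho^2+1]$. These lists are eventually among the first $N_B$. Therefore $\mathrm{pr}(\hat V_{N_B}\le v_*+\eta/2)\to1$. ∎
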